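# Learning kernels from multiple similarity matrices at rate 1/T in nearly linear time per iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Kundu, Tankasali, Bhattacharyya and Ben-Tal learn $m$ kernel matrices of order $n$ from $m$ similarity matrices with an algorithm called EMKL. It takes $O(m^2\log n/\epsilon^2)$ iterations, each consisting of a Multiple Kernel Learning (MKL) problem and $m$ eigen-decompositions. We give a randomized algorithm, DMKL, which solves the same problem in $O(m\sqrt{\log n}/\epsilon)$ iterations and never calls an MKL solver. An iteration costs one proximal step on each loss and $\tilde O(mn^2)$ amortized operations, which is nearly the cost of reading the input. This count uses any matrix multiplication exponent up to $5/2$; with schoolbook multiplication it is $\tilde O(mn^{5/2})$. Earlier methods with the $1/\epsilon$ rate pay for a full spectral computation, or for a power of $1/\epsilon$ matrix-vector products, in every iteration. For every entrywise convex loss, logarithmically many sub-gradients implement the proximal step. For an arbitrary Lipschitz convex loss, the total number of sub-gradients remains $O(m^2\log n/\epsilon^2)$.

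## 1 Introduction

Similarity scores between examples often fail to form a positive semidefinite (psd) matrix. To use them in a support vector machine, one can search for psd matrices that stay close to the scores and also classify well. This is a convex problem, but its variables are large dense matrices, and keeping them psd is expensive. In this paper we show that this expense can be almost entirely removed while the rate of convergence is improved.

We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the psd matrices of order $n\ge2$. On vectors $\|\cdot\|$ is the Euclidean norm, and on single matrices it is the spectral norm. Given labels $\mathbf y\in\{\pm1\}^n$ and $C>0$, let $Y=\mathrm{diag}(\mathbf y)$ and $\mathcal A=\{\alpha:\alpha^\top\mathbf y=0,\ 0\le\alpha\le C\mathbf 1\}$. The MKL objective in Eqn. (10) of [17], after maximizing out the kernel weights $\gamma_i$, is

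$$\Omega(\mathbf K)=\max_{\alpha\in\mathcal A}\Big[\mathbf 1^\top\alpha-\tfrac12\Big(\sum_{i=1}^m\|K_i^{1/2}Y\alpha\|\Big)^2\Big],\qquad \mathbf K=(K_1,\dots,K_m).\tag{1}$$

### 1.1 Background and Related work

Kundu et al. [17] minimize the sum $F$ of $\Omega$ and $m$ convex losses over psd matrices of trace $\tau$. Their main result, Theorem 3.2, bounds the error of EMKL after $T$ iterations by

$$\tau m\,\mathrm{Lip}(F)\sqrt{2\log n/T},\tag{2}$$

where $\mathrm{Lip}(F)$ bounds the Frobenius norms of the block sub-gradients met during the run.

General methods for optimization over psd matrices improve either the number of iterations or their cost. Mirror-Prox [19] and the primal-dual method of [8] converge at rate $1/T$ when proximal steps are available, and need a full spectral computation in each iteration. MOPES [24] uses $O(1/\epsilon)$ projections and $O(1/\epsilon^2)$ sub-gradients. Random probes of the matrix exponential [2, 4, 6] avoid the spectral computation; the best of these bounds is $\tilde O(\epsilon^{-5/2})$ matrix-vector products. For online linear objectives, one product per round gives a rate of $\tilde O(1/\sqrt T)$ [26]. Rates faster than $1/\sqrt T$ from sub-gradients alone have recently been obtained on $\ell_p$ balls [5], but in high dimension they cannot hold for our problem (see Section 4). We know of no published method with total cost $\tilde O(n^2/\epsilon)$, even for $m=1$ and without the term $\Omega$.

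Our algorithm draws on several known ideas.

- The Schur complement description of the SVM objective goes back to [18], and the extrapolation step is that of [8].
- Pulling iterates towards an earlier iterate to absorb sampling error is used in [1, 7], and mixtures of Bregman distances over several time scales are used in [25].
- Our estimator is a multilevel estimator [13] arranged on a Fenwick tree [12].
- Lazy low-rank maintenance of an inverse comes from interior point methods [9, 16], and the reduction of exponentials to linear systems comes from [21].

**Contributions:** Our main result, Theorem 3.4, replaces (2) by

$$160\,m\Gamma\,\frac{\sqrt{\log(n+1)}}{T},$$

where the explicit constant $\Gamma$ plays the role of $\tau\,\mathrm{Lip}(F)$. The whole run costs $T$ proximal steps per loss and $\tilde O(mn^2T)$ operations. Once the problem is reformulated, the rate alone could be obtained from [8]. What is new is that it is attained at this cost. We design a Mirror Descent scheme that needs only $\tilde O(4^j)$ probes once in every $2^j$ iterations, and we show that the matrix exponentials can be applied within the same budget. We also dispense with the assumption that $F$ is Lipschitz, which fails for $m\ge2$.

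Section 2 states the problem and its reformulation. Section 3 contains the algorithm, its convergence proof and its implementation. Section 4 treats particular classes of losses.

## 2 Problem formulation

Let $\mathcal K=\{K\in\mathbb S^n_+:\operatorname{tr}K=\tau\}$. For similarity matrices $S_i\in\mathbb S^n$ and convex losses $L_i:\mathbb S^n\to\mathbb R$, formulation (6) of [17] is

$$F^*=\min_{\mathbf K\in\mathcal K^m}F(\mathbf K),\qquad F(\mathbf K)=\Omega(\mathbf K)+\rho\sum_{i=1}^mL_i(K_i-S_i).\tag{3}$$

We assume that the sub-gradients of each $\rho L_i$ have Frobenius norm at most $G$ on $\mathbb S^n$, and we put

$$\Gamma=\tau G+Cn\big(1+3\sqrt{\tau C}\big).$$

We work with bordered matrices of order $d=n+1$,

$$X_i=\begin{pmatrix}P_i&x_i\\x_i^\top&s_i\end{pmatrix},\qquad \mathcal X=\{X\in\mathbb S^d_+:\operatorname{tr}X\le4\}.$$

Let $P^\circ=P-(\operatorname{tr}P)I/n$ and $H(u)=\max_{\alpha\in\mathcal A}\alpha^\top(\mathbf 1-Yu)$. The function $H$ is nonnegative and $C\sqrt n$-Lipschitz, and $H(0)\le Cn$. Define a linear map $\mathcal B$ and a convex function $\varphi$ by

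$$\mathcal B\mathbf X=\Big((P_i^\circ)_i,\ \tfrac1{\sqrt m}\textstyle\sum_ix_i,\ (s_i)_i,\ (\operatorname{tr}P_i)_i\Big),$$

$$\varphi(\mathbf Q,x,s,p)=\frac1\Gamma\Big[\rho\sum_iL_i\big(\tau Q_i+\tfrac\tau nI-S_i\big)+H\big(\sqrt{2Cn\tau m}\,x\big)+Cn\max_is_i\Big]+\sum_i(p_i-1)_+.$$

The arguments of $\varphi$ carry the Euclidean norm of all their entries. We will minimize $f=\varphi\circ\mathcal B$ over $\mathcal X^m$.

On $\mathbb S^d$ we also use the Euclidean norm $|X|^2=\|X\|_F^2+(\operatorname{tr}X)^2$, and we set $|\mathbf X|^2=\sum_i|X_i|^2$.

## 3 Kernel Learning using dyadic Mirror Descent

A *$\delta$-proximal step* for a convex function $\psi$ takes a point $y$ and a number $\lambda>0$. It returns $v$ such that

$$\psi(q)+\psi^*(v)\le\langle q,v\rangle+\delta,\qquad q=y-\lambda v,\tag{4}$$

where $\psi^*$ is the convex conjugate. For $\delta=0$, $q$ is the usual proximal point.

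The function $\varphi$ is a separable sum, so such steps can be taken term by term, and the tolerances add. For the last three terms, an exact step amounts to a projection onto $\mathcal A$, a simplex and a box. These cost $\tilde O(n+m)$ operations. In this section we assume that the steps for the $m$ losses are available.

We count operations in exact real arithmetic. Comparisons, scalar $\sqrt{\cdot}$, $\exp$ and $\log$, and draws of random signs or Gaussians have unit cost. The symbol $\tilde O$ hides powers of $\log(mnT)$.

### 3.1 Properties of the bordered formulation

For $\mathbf X\in\mathcal X^m$ define $\mathbf K(\mathbf X)$ by

$$K_i=\tau(I/n+P_i^\circ/\pi_i),\qquad \pi_i=\max(1,\operatorname{tr}P_i).$$

**Lemma 3.1.**

*(a) There is $\mathbf X^*\in\mathcal X^m$ with $1\le\operatorname{tr}X_i^*\le2$ and $\Gamma f(\mathbf X^*)=F^*$.*

*(b) For $\mathbf X\in\mathcal X^m$ we have $\mathbf K(\mathbf X)\in\mathcal K^m$ and $F(\mathbf K(\mathbf X))\le\Gamma f(\mathbf X)$.*

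*(c) We have $\|\mathcal B\mathbf X\|\le2|\mathbf X|$. If $\varphi^*(v)<\infty$, then $\|v\|^2\le2m$ and $(\mathcal B^*v)_i=R_i+\nu_iI$ with $\|R_i\|_F\le2$ and $0\le\nu_i\le1$. The adjoint is taken in the trace inner product.*

*(d) Let $\mathbf X\in\mathcal X^m$ and $\mathbf Z\in(\mathbb S^d)^m$. Let $\beta_i$ be the point of $[0,4]$ nearest to $\operatorname{tr}Z_i$, and let $Z_i^+$ be the Frobenius projection of $Z_i$ onto $\{X\succeq0:\operatorname{tr}X\le\beta_i\}$. Then $f(\mathbf Z^+)\le f(\mathbf X)+3\sqrt{2m}\,|\mathbf Z-\mathbf X|$.*

*Proof.* The negative term in (1) is the minimum of $\varrho^2/2-\sum_i\alpha^\top YK_i^{1/2}w_i$ over $\varrho\ge0$ and $\|w_i\|\le\varrho$. Since $\mathcal A$ is compact, the minimax theorem and a Schur complement give

$$\Omega(\mathbf K)=\min\Big\{\frac{\varrho^2}2+H\Big(\sum_iu_i\Big):\ \begin{pmatrix}K_i&u_i\\u_i^\top&\varrho^2\end{pmatrix}\succeq0\ \ \forall i\Big\}.\tag{5}$$

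The minimum is attained with $\varrho^2\le2Cn$, because $H\ge0$ and $H(0)\le Cn$.

Put $g_1=\tau G/\Gamma$, $g_2=Cn\sqrt{2\tau C}/\Gamma$ and $g_3=Cn/\Gamma$. Then $g_1+2g_2+g_3\le1$. The function $\varphi$ is $g_1$-Lipschitz in each $Q_i$, $\sqrt m g_2$-Lipschitz in $x$, and $g_3$-Lipschitz in $s$. Let $f_0$ be $f$ without the penalty $\sum_i(\operatorname{tr}P_i-1)_+$.

(a) Take a minimizer of (3) and a minimizer of (5) for it. Set $P_i=K_i/\tau$, $x_i=u_i/\sqrt{2Cn\tau}$ and $s_i=\varrho^2/(2Cn)$.

(b) Let $X_i'=X_i/\pi_i$. Then $\operatorname{tr}K_i=\tau$ and $K_i\succeq\tau P_i'$. Hence $u_i=\sqrt{2Cn\tau}\,x_i'$ and $\varrho^2=2Cn\max_is_i'$ are feasible in (5), and $F(\mathbf K)\le\Gamma f_0(\mathbf X')$. We have $\|P_i^\circ\|_F\le\pi_i$, $\|x_i\|^2\le s_i\operatorname{tr}P_i\le4$ and $s_i'\le s_i$. Therefore

$$f_0(\mathbf X')\le f_0(\mathbf X)+(g_1+2g_2)\sum_i(\pi_i-1)\le f(\mathbf X).$$

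(c) First, $\|\mathcal B\mathbf X\|^2\le\sum_i[\|X_i\|_F^2+(\operatorname{tr}X_i-s_i)^2]\le3|\mathbf X|^2$. Next, if $v=(\mathbf V,w,\gamma,\nu)$ lies in the domain of $\varphi^*$, then $\|V_i\|_F\le g_1$, $\|w\|\le\sqrt mg_2$, $\|\gamma\|\le g_3$ and $\nu\in[0,1]^m$. The claims follow with

$$R_i=\begin{pmatrix}V_i^\circ&w/(2\sqrt m)\\w^\top/(2\sqrt m)&\gamma_i-\nu_i\end{pmatrix}.$$

(d) Let $\varepsilon_i=\|Z_i-X_i\|_F+|\operatorname{tr}(Z_i-X_i)|$. Rescaling $X_i$ shows that it lies within $|\operatorname{tr}(Z_i-X_i)|$ of the set onto which we project. Projections are nonexpansive, so $\|Z_i^+-X_i\|_F\le\varepsilon_i$. Also $\operatorname{tr}Z_i^+\le\operatorname{tr}X_i+\varepsilon_i$. Thus $f_0$ increases by at most $\sum_i\varepsilon_i$, and the penalty by at most $2\sum_i\varepsilon_i$. Finally, $\sum_i\varepsilon_i\le\sqrt{2m}\,|\mathbf Z-\mathbf X|$. ∎

### 3.2 Dyadic multiple kernel learning (DMKL) algorithm

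We use the Bregman distance of the matrix entropy,

$$D(X,X')=\operatorname{tr}(X\log X-X\log X'-X+X'),$$

summed over the blocks when the arguments are tuples. It controls both the distance between two matrices and the error of estimating their difference with a common probe.

**Lemma 3.2.** *Let $X,X'\in\mathcal X$ be positive definite, with square roots $W,W'$. Let $\xi$ be uniform on $\{\pm1\}^d$ and $Z=W\xi\xi^\top W-W'\xi\xi^\top W'$. Then*

$$|X-X'|^2\le32\,D(X,X'),\qquad \mathbb EZ=X-X',\qquad \mathbb E|Z|^2\le96\,D(X,X').$$

*Proof.* For positive scalars, $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Apply this to each pair of eigenvalues of $X$ and $X'$, weight it by the squared inner product of the two eigenvectors, and sum. This gives $D(X,X')\ge\|U\|_F^2$ for $U=W-W'$.

Put $V=W+W'$, so that $\|V\|_F\le4$. We have

$$X-X'=\tfrac12(UV+VU),\qquad Z=\tfrac12(U\xi\xi^\top V+V\xi\xi^\top U).$$

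Hence $|X-X'|^2\le2\|U\|_F^2\|V\|_F^2$ and $|Z|^2\le2\|U\xi\|^2\|V\xi\|^2$. We conclude by Cauchy–Schwarz, using $\mathbb E\xi\xi^\top=I$ and $\mathbb E\|M\xi\|^4\le3\|M\|_F^4$ for any matrix $M$. ∎

Let $T=2^J$ with $J\ge1$. For $1\le t\le T$, the *level* $j(t)$ is the largest $j$ such that $2^j$ divides $t$, and the *parent* of $t$ is $t'=t-2^{j(t)}$. The *ancestors* of $r$ are the nonzero terms of $r,r',r'',\dots$, and there are at most $J$ of them. The times that have $t$ as an ancestor are the integers in

$$I_t=[t,t+2^{j(t)})\cap[1,T].$$

Fix weights $w_0=1$ and $w_1=\dots=w_J=1/J$. For any sequence $(y_t)$ put

$$\theta_t=\sum_{k=0}^{j(t)}w_k\in[1,2],\qquad \check y_t=\frac1{\theta_t}\sum_{k=0}^{j(t)}w_k\,y_{t-2^k}.$$

Ordinary Mirror Descent steps from $y_{t-1}$, whereas DMKL steps from $\check y_t$. The parameters are

$$\eta=\frac{\sqrt{\log d}}{16},\qquad\sigma=\frac1{20\sqrt{\log d}},\qquad\delta=\frac{m\sqrt{\log d}}T,\qquad b_t=96J^4\,4^{j(t)}.$$

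---

**Algorithm 1** Dyadic multiple kernel learning (DMKL) algorithm

Initialization: $v_0=0$, $A_{i,0}=-(\log d)I$, and $X_{i,0}=\hat X_{i,0}=\hat X_{i,-1}=I/d$.

**for** $t=1$ **to** $T$ **do**

1. Put $\tilde z_t=\mathcal B(2\hat{\mathbf X}_{t-1}-\hat{\mathbf X}_{t-2})$ and $\lambda_t=\theta_t/\sigma$. Obtain $v_t$ from a $\delta$-proximal step for $\varphi$ at $\tilde z_t+\lambda_t\check v_t$ with parameter $\lambda_t$.
2. For each $i$, put $A_{i,t}=\check A_{i,t}-\theta_t^{-1}\big(\eta(\mathcal B^*v_t)_i+\mu_{i,t}I\big)$ and write $X_{i,t}=e^{A_{i,t}}$. Choose $\mu_{i,t}\ge0$ so that $\operatorname{tr}X_{i,t}\le4$, and so that $\operatorname{tr}X_{i,t}\ge2$ if $\mu_{i,t}>0$.
3. If $b_t\ge d$, let $\Xi_t=I$. Otherwise let $\Xi_t$ be a $d\times b_t$ matrix of fresh independent uniform signs divided by $\sqrt{b_t}$. For each $i$, put
$$\hat X_{i,t}=\hat X_{i,t'}+e^{A_{i,t}/2}\,\Xi_t\Xi_t^\top e^{A_{i,t}/2}-e^{A_{i,t'}/2}\,\Xi_t\Xi_t^\top e^{A_{i,t'}/2}.$$

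**end for**

Output: $\mathbf K^{\rm out}=\mathbf K(\mathbf Z^+)$, where $\mathbf Z=\frac1T\sum_{t=1}^T\hat{\mathbf X}_t$.

---

**Theorem 3.3.** *The output of Algorithm 1 lies in $\mathcal K^m$ and satisfies*

$$\mathbb EF(\mathbf K^{\rm out})-F^*\le158\,m\Gamma\sqrt{\log d}\,/\,T.$$

*This remains true if each $\hat X_{i,t}$ used in step 1, and each $Z_i$, is replaced by a symmetric matrix within $\zeta=1/(22T)$ of it in the norm $|\cdot|$, chosen without knowledge of later probes.*

*Proof.* We first assume that there are no replacements. Write $z_t=\mathcal B\mathbf X_t$, $\hat z_t=\mathcal B\hat{\mathbf X}_t$, $z^*=\mathcal B\mathbf X^*$ and $\bar{\mathbf X}=\frac1T\sum_t\mathbf X_t$. Define

$$\mathcal D=\sum_{t=1}^T\sum_{k\le j(t)}w_kD(\mathbf X_t,\mathbf X_{t-2^k}),\qquad\mathcal V=\sum_{t=1}^T\sum_{k\le j(t)}w_k\|v_t-v_{t-2^k}\|^2.$$

Let $q_t=\tilde z_t+\lambda_t(\check v_t-v_t)$, and choose $v\in\partial\varphi(\mathcal B\bar{\mathbf X})$. By (4) and Fenchel's inequality, $\varphi^*(v_t)-\varphi^*(v)\le\langle q_t,v_t-v\rangle+\delta$. Hence

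$$\begin{aligned}T\big(f(\bar{\mathbf X})-f(\mathbf X^*)\big)&\le\sum_t\big[\langle z_t,v\rangle-\varphi^*(v)-\langle z^*,v_t\rangle+\varphi^*(v_t)\big]\\&\le T\delta+\sum_t\langle v_t,z_t-z^*\rangle+\sum_t\langle z_t-q_t,v-v_t\rangle.\end{aligned}\tag{6}$$

We split $z_t-q_t=(\tilde z_t-q_t)+(\hat z_t-\tilde z_t)+(z_t-\hat z_t)$ and bound the four resulting sums.

*The matrix steps.* For all $r,t$ we have the identity

$$\langle\mathbf A_r-\mathbf A_t,\mathbf X_t-\mathbf X^*\rangle=D(\mathbf X^*,\mathbf X_r)-D(\mathbf X^*,\mathbf X_t)-D(\mathbf X_t,\mathbf X_r).$$

Take $r=t-2^k$, multiply by $w_k$, and sum over $t$ and $k\le j(t)$. For fixed $k$, the first two terms telescope along the multiples of $2^k$, and $\sum_kw_k=2$.

Step 2 ensures $\mu_{i,t}(\operatorname{tr}X_{i,t}-\operatorname{tr}X_i^*)\ge0$. With $u=\operatorname{tr}X_i^*\in[1,2]$, we also have $D(X_i^*,I/d)\le u\log(ud)-u+1\le3\log d$. Therefore

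$$\sum_t\langle v_t,z_t-z^*\rangle\le\frac{6m\log d-\mathcal D}\eta.\tag{7}$$

*The proximal steps.* We have $\sigma(\tilde z_t-q_t)=\sum_{k\le j(t)}w_k(v_t-v_{t-2^k})$. The same telescoping for the squared Euclidean distance gives

$$\sum_t\langle\tilde z_t-q_t,v-v_t\rangle=\frac1\sigma\Big(\|v\|^2-\|v-v_T\|^2-\frac{\mathcal V}2\Big).\tag{8}$$

*The sampling error.* Let $\mathbf e_t=(\hat{\mathbf X}_t-\hat{\mathbf X}_{t'})-(\mathbf X_t-\mathbf X_{t'})$. Condition on everything determined before $\Xi_t$ is drawn, which includes $v_t$ and $\mathbf X_t$. By Lemma 3.2, $\mathbf e_t$ then has mean zero and second moment at most $96D(\mathbf X_t,\mathbf X_{t'})/b_t$. It vanishes when $\Xi_t=I$. Since every $w_k\ge1/J$, the quantity $\mathcal N=\sum_t4^{j(t)}|\mathbf e_t|^2$ satisfies

$$\mathbb E\mathcal N\le J^{-3}\,\mathbb E\mathcal D.\tag{9}$$

The error $\hat{\mathbf X}_r-\mathbf X_r$ is the sum of $\mathbf e_t$ over the ancestors $t$ of $r$. Put $\mathbf M=\sum_t|I_t|\,\mathbf e_t=T(\mathbf Z-\bar{\mathbf X})$. Cauchy–Schwarz and the orthogonality of martingale differences give

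$$\sum_r|\hat{\mathbf X}_r-\mathbf X_r|^2\le J\mathcal N,\qquad\mathbb E|\mathbf M|^2\le\mathbb E\mathcal N.\tag{10}$$

Exchanging the order of summation,

$$\sum_r\langle z_r-\hat z_r,v-v_r\rangle=\sum_t\sum_{r\in I_t}\langle\mathcal B\mathbf e_t,v_r-v_t\rangle+\sum_t|I_t|\langle\mathcal B\mathbf e_t,v_t\rangle-\langle\mathcal B\mathbf M,v\rangle.$$

The middle sum has mean zero. The first need not, because $v_r$ reacts to $\mathbf e_t$. However, each $r\in I_t$ reaches $t$ by at most $J$ parent steps inside $I_t$, so

$$\|v_r-v_t\|^2\le\kappa_t^2:=J\sum_{u\in I_t}\|v_u-v_{u'}\|^2.$$

Each $u$ lies in at most $J$ of the sets $I_t$, so $\sum_t\kappa_t^2\le J^3\mathcal V$. The first sum is thus at most

$$2\sum_t2^{j(t)}|\mathbf e_t|\,\kappa_t\le2\sqrt{J^3\mathcal N\mathcal V}\le4\sigma J^3\mathcal N+\frac{\mathcal V}{4\sigma}.$$

Using Lemma 3.1(c) for the last term, we obtain

$$\mathbb E\sum_r\langle z_r-\hat z_r,v-v_r\rangle\le\mathbb E\Big[4\sigma J^3\mathcal N+\frac{\mathcal V}{4\sigma}+2\sqrt{2m}\,|\mathbf M|\Big].\tag{11}$$

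*The extrapolation error.* Put $\Delta_t=\hat z_t-\hat z_{t-1}$. Then $\Delta_0=0$ and $\hat z_t-\tilde z_t=\Delta_t-\Delta_{t-1}$. By Lemma 3.1(c), Lemma 3.2 and (10),

$$\sum_t\|\Delta_t\|^2\le8\sum_t|\mathbf X_t-\mathbf X_{t-1}|^2+32\sum_t|\hat{\mathbf X}_t-\mathbf X_t|^2\le256\mathcal D+32J\mathcal N.$$

Summation by parts now yields

$$\begin{aligned}\sum_t\langle\hat z_t-\tilde z_t,v-v_t\rangle&=\sum_{t<T}\langle\Delta_t,v_{t+1}-v_t\rangle+\langle\Delta_T,v-v_T\rangle\\&\le\sigma(256\mathcal D+32J\mathcal N)+\frac{\mathcal V+\|v-v_T\|^2}{4\sigma}.\end{aligned}\tag{12}$$

*Combining the bounds.* By Lemma 3.1(d), $Tf(\mathbf Z^+)\le Tf(\bar{\mathbf X})+3\sqrt{2m}\,|\mathbf M|$. Substitute (7), (8), (11) and (12) into (6). The terms in $\mathcal V$ cancel, and $\|v-v_T\|^2$ has a negative coefficient. Using $\|v\|^2\le2m$ and $5\sqrt{2m}\,|\mathbf M|\le m/\sigma+13\sigma|\mathbf M|^2$, we get

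$$T\,\mathbb E\big[f(\mathbf Z^+)-f(\mathbf X^*)\big]\le T\delta+\frac{6m\log d}\eta+\frac{3m}\sigma+\Big(256\sigma-\frac1\eta\Big)\mathbb E\mathcal D+49\sigma J^3\,\mathbb E\mathcal N.$$

Since $1/\eta=320\sigma$, inequality (9) shows that the last two terms have a nonpositive sum. The first three add up to $157m\sqrt{\log d}$.

Now allow the replacements. They move $\tilde z_t$ by at most $6\sqrt m\,\zeta$, and (8) holds for the moved points. As $\|v-v_t\|\le2\sqrt{2m}$, the bound grows by at most $17mT\zeta$. Replacing $\mathbf Z$ adds at most $5mT\zeta$, by Lemma 3.1(d). Together these are at most $m\le m\sqrt{\log d}$. Parts (a) and (b) of Lemma 3.1 complete the proof. ∎

### 3.3 Fast implementation of the DMKL algorithm

Suppose that matrices of order $d$ are multiplied in $O(d^\omega)$ operations, where $2<\omega\le3$, and let

$$\bar\omega=\max(2,\ \omega-\tfrac12).$$

One may take $\omega=2.38$ [10], and then $\bar\omega=2$. We use three known facts.

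**(F1)** For $b\le d$, products of matrices with dimensions $d,d,b$ in any order, the thin QR factorization of a $d\times b$ matrix, and inversion of a $b\times b$ matrix [11] all cost

$$O(d^2b^{\omega-2})\le O(d^{\bar\omega}\sqrt b).$$

A symmetric matrix of order $b$ can be diagonalized in $\tilde O(b^\omega)$ operations, with inverse polynomial relative backward error and loss of orthogonality [23]. A further QR factorization makes this an exact eigen-decomposition of a nearby symmetric matrix.

**(F2)** Let $Q\in\mathbb S^d$ and $4\le b\le d/2$. Multiply $Q$ by a standard Gaussian $d\times2b$ matrix, and let $\Pi$ be an orthogonal projector whose range contains that of the product. With probability at least $1-6e^{-b}$,

$$\|(I-\Pi)Q\|\le40\|Q\|_F/\sqrt b.$$

This is [14, Corollary 10.9] with target rank and oversampling both equal to $b$. It implies $\|Q-\Pi Q\Pi\|\le80\|Q\|_F/\sqrt b$.

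**(F3)** On $(0,1]$, the function $y\mapsto e^{\ell-\ell/y}$ is within $O(\ell2^{-\ell})$ of a polynomial of degree $\ell$ [22, 21]. Its Chebyshev interpolant $p_\ell$ therefore has error $O(\ell^22^{-\ell})$ and coefficients of size $2^{O(\ell)}$.

**Theorem 3.4.** *For every power of two $T\ge2$, DMKL can be implemented with $T$ proximal steps per loss, each of tolerance $\delta/m$, and*

$$\tilde O\big(m\,n^{\bar\omega}\,T\big)$$

*further operations. The output always lies in $\mathcal K^m$, and*

$$\mathbb EF(\mathbf K^{\rm out})-F^*\le160\,m\Gamma\,\frac{\sqrt{\log(n+1)}}T.$$

*In particular, the cost is $\tilde O(mn^2T)$ whenever $\omega\le5/2$.*

*Proof.* We treat one block and drop the index $i$. In Steps 1–5 we suppose that all the auxiliary random estimates succeed. Step 6 deals with failures.

*Step 1: how the exponent moves.* Write the block of $\mathcal B^*v_t$ as $R_t+\nu_tI$, as in Lemma 3.1(c), and let $a_t=\eta\nu_t+\mu_t\ge0$.

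For $k<j(t)$, the time $t-2^k$ has level $k$ and parent $t-2^{k+1}$. Expanding $\check A_t-A_{t'}$ along this chain of parents gives

$$\theta_t(A_t-A_{t'})=\sum_{k<j(t)}\theta_{t-2^k}\big(A_{t-2^k}-A_{t-2^{k+1}}\big)-(\eta R_t+a_tI).$$

By induction,

$$\theta_t(A_t-A_{t'})=-\sum_{t'<r\le t}(\eta R_r+a_rI).\tag{13}$$

Put $h=3+2\eta$ and $M_t=hI-A_t$. By (13) we have $M_t=c_tI+E_t$, where $c_0=h+\log d$, $E_0=0$, and

$$c_t=c_{t'}+\frac1{\theta_t}\sum_{t'<r\le t}a_r,\qquad E_t=E_{t'}+\frac\eta{\theta_t}\sum_{t'<r\le t}R_r.$$

The sequence $N_t=c_0+\sum_{r\le t}a_r$ is nondecreasing, and

$$N_t/2\le c_t\le N_t,\qquad\|E_t-E_{t'}\|_F\le2\eta\,2^{j(t)},\qquad\|E_t\|_F\le2\eta T.\tag{14}$$

Call the quantities at time $t$ *provisional* if they are computed with $\mu_t=0$. Convexity of $\operatorname{tr}\exp$ gives $\operatorname{tr}e^{\check A_t}\le4$, so the provisional $X_t$ has trace at most $4e^{2\eta}$. Hence both the provisional and the final $M_t$ satisfy $M_t\succeq I$. It also follows that any admissible $\mu_t$ is at most $2(2\eta+\log2)$, so $\log N_T=O(\log(dT))$.

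*Step 2: a preconditioner.* We maintain the explicit inverse of a symmetric matrix $\tilde M_t$ with $\|\tilde M_t-M_t\|\le\frac12$, starting from $\tilde M_0=c_0I$. The change in $c_tI$ has full rank, and we absorb it by rescaling.

Call $\lfloor\log_2N_t\rfloor$ the *phase* of $t$. Call $t$ a *restart* if its phase differs from that of $t'$. Set

$$(B_t,Q_t)=\begin{cases}(c_tI,\ E_t)&\text{at a restart},\\[2pt]\big(\tfrac{c_t}{c_{t'}}\tilde M_{t'},\ E_t-\tfrac{c_t}{c_{t'}}E_{t'}\big)&\text{otherwise},\end{cases}\qquad\tilde M_t=B_t+\Pi_tQ_t\Pi_t.$$

The projector $\Pi_t$ has rank at most $2b$ and comes from (F2), with

$$b=\big\lceil(640J\|Q_t\|_F)^2+\log(100mT^2)\big\rceil.$$

If $2b>d$ we take $\Pi_t=I$. In either case $\|Q_t-\Pi_tQ_t\Pi_t\|\le1/(8J)$.

At a restart, $M_t-\tilde M_t$ equals this residual. At other times it equals the residual plus $(c_t/c_{t'})(M_{t'}-\tilde M_{t'})$. Unroll this relation back to a restart or to time $0$. We obtain at most $J$ residuals, each multiplied by a ratio $c_t/c_r$ with $r$ and $t$ in the same phase. By (14) these ratios are at most $4$. Hence $\|M_t-\tilde M_t\|\le\frac12$, and in particular $\tilde M_t$ is invertible.

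By (F1) and the Woodbury identity, $\tilde M_t^{-1}$ is obtained from $B_t^{-1}$ in $\tilde O(d^{\bar\omega}(1+\|Q_t\|_F))$ operations. We claim that

$$\sum_t\|Q_t\|_F=\tilde O(T).\tag{15}$$

At a restart, $\|Q_t\|_F\le2\eta T$. At other times, (14) gives

$$\|Q_t\|_F\le2\eta\,2^{j(t)}+4\eta T\,\frac{N_t-N_{t'}}{N_{t'}}.\tag{16}$$

For times of one fixed level, the intervals $(t',t]$ are disjoint. Since $N_t$ is nondecreasing, each phase contains at most one restart of that level. For the same reason, the ratios in (16) over the other times of that level and phase sum to at most $1$. There are $J+1$ levels and $O(\log(dT))$ phases, and $\sum_t2^{j(t)}\le(J+1)T$. This proves (15).

At each time we carry out this construction twice, first with the provisional quantities and then with the final ones. If $t$ is finally not a restart, the provisional $Q_t$ also obeys (16). If it is a restart, the provisional $Q_t$ has Frobenius norm at most $10\eta T$. So the total cost of Step 2 is $\tilde O(d^{\bar\omega}T)$.

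*Step 3: applying the exponential.* Let $S=2\ell I+M_t$ and $\tilde S=(4\ell+2)\tilde M_t$. From $M_t\succeq I$ and Step 2,

$$\tilde S/(6\ell+3)\preceq S\preceq\tilde S.$$

For any fixed constant $c$, the first $O(\ell^2)$ terms of the series

$$S^{-1}=\sum_{k\ge0}(I-\tilde S^{-1}S)^k\tilde S^{-1}$$

therefore approximate $S^{-1}$ to within $2^{-c\ell}$. By (F3), $e^{h/2}p_\ell(2\ell S^{-1})$ is within $O(e^{h/2}\ell^22^{-\ell})$ of $e^{A_t/2}$. For $c$ large enough, this remains true when the truncated series is used in place of $S^{-1}$.

Taking $\ell=O(\log(dT))$ achieves any fixed inverse polynomial accuracy. Thus $e^{A_t/2}$, provisional or final, can be applied to $b\le d$ vectors with $O(\ell^3)$ block products. This costs $\tilde O(d^{\bar\omega}\sqrt b)$ operations.

*Step 4: one iteration.* Let $\vartheta$ be the provisional trace. For a uniform sign vector $\xi$, the provisional value of $\|e^{A_t/2}\xi\|^2$ has mean $\vartheta$ and variance at most $2\vartheta^2$. A median of means of $O(\log(mT))$ samples, computed by Step 3, gives $\hat\vartheta$ with

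$$|\hat\vartheta-\vartheta|\le\vartheta/5+1/10,$$

except with probability $1/(4mT^2)$. Put $\mu_t=\theta_t\log\max(1,\hat\vartheta/3)$. If $\hat\vartheta\le3$, then $\vartheta\le4$. Otherwise the final trace is $3\vartheta/\hat\vartheta\in[2,4]$. This is what Algorithm 1 requires.

Next apply $e^{A_t/2}$ and $e^{A_{t'}/2}$ to $\Xi_t$ by Step 3, and form the update of $\hat X_t$. We have $\|\Xi_t\|_F^2=d$, and each $\hat X_t$ accumulates at most $J$ updates. Inverse polynomial accuracy therefore keeps the computed $\hat X_t$ within $\zeta/2$ of its exact value. Over the whole run, these computations cost

$$\tilde O\Big(d^{\bar\omega}\sum_t\sqrt{b_t}\Big)=\tilde O\Big(d^{\bar\omega}\sum_t2^{j(t)}\Big)=\tilde O(d^{\bar\omega}T).$$

Apart from the proximal steps on the losses, all other work in an iteration is $\tilde O(d^2)$ per block.

*Step 5: the output.* The computed $Z$ equals $I/d$ plus a linear combination of outer products of $\tilde O(T^2)$ known vectors. If there are fewer than $d$ of them, a QR factorization of these vectors reduces the diagonalization of $Z$ to that of a matrix of order $\tilde O(T^2)$. Otherwise $d=\tilde O(T^2)$ already.

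In both cases (F1) gives, in $\tilde O(d^{\bar\omega}T)$ operations, an exact spectral decomposition of a matrix within $\zeta/2$ of the computed $Z$. The projection in Lemma 3.1(d) only shifts and clips eigenvalues, so it is formed within the same cost.

*Step 6: failures.* There are at most $2mT$ uses of (F2) and $mT$ trace estimates. All succeed with probability at least $1-1/(2T)$. If the computation exceeds its operation bound or meets a singular matrix, we stop and output $K_i=\tau I/n$. The output is therefore always feasible, and its error never exceeds $Cn+\sqrt2\,m\tau G\le2m\Gamma$.

Compare the actual run with one that switches to exact traces and exponentials at the first failure. The auxiliary randomness is drawn independently of the probes $\Xi_t$, so Theorem 3.3 applies to the latter run. The two runs differ with probability at most $1/(2T)$. This adds at most $m\Gamma/T$ to the expected error. ∎

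### 3.4 Discussion

DMKL reaches expected error $\epsilon$ in $O(1+m\Gamma\sqrt{\log n}/\epsilon)$ iterations. The table compares total operation counts for dense problems, with $m$, the scale constants and logarithms suppressed. The three middle rows are general bounds for optimization over psd matrices of bounded trace.

| Method | Operations |
|---|---|
| EMKL [17] | $n^\omega\epsilon^{-2}$, plus $\epsilon^{-2}$ MKL problems |
| MOPES [24], using sub-gradients | $n^\omega\epsilon^{-1}+n^2\epsilon^{-2}$ |
| Mirror-Prox and primal-dual [19, 8], using proximal steps | $n^\omega\epsilon^{-1}$ |
| Sketched exponentials [4, 6], for bilinear games | $n^2\epsilon^{-5/2}$ |
| DMKL, using proximal steps | $n^{\max(2,\,\omega-1/2)}\,\epsilon^{-1}$ |

The constant $\Gamma$ is known before the run, whereas $\mathrm{Lip}(F)$ depends on the trajectory. When $m\ge2$ and both labels occur, no bound on $\mathrm{Lip}(F)$ holds on all of $\mathcal K^m$. To see this, take $K_1=\frac\tau n((1-x)\mathbf 1\mathbf 1^\top+xI)$ and $K_i=\frac\tau nI$ for $i\ge2$. Then

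$$\Omega=\max_{\alpha\in\mathcal A}\Big[\mathbf 1^\top\alpha-\frac\tau{2n}(m-1+\sqrt x)^2\|\alpha\|^2\Big],$$

which falls by a positive multiple of $\sqrt x$ as $x$ leaves $0$.

The sub-gradient of $\Omega$ in block $i$ has norm $\|\alpha\|^2/(2\gamma_i)$, where $\sum_i\gamma_i\le1$. Even for equal kernel weights, the a priori estimate of $\mathrm{Lip}(F)$ is therefore $G+mC^2n/2$. If $m\tau C\ge1$, then $\Gamma$ is at most $8\tau$ times this estimate. On a particular run, $\mathrm{Lip}(F)$ may be smaller than its estimate.

## 4 Results for various loss functions

It remains to supply the proximal steps. The three losses in the experiments of [17] admit exact steps in $O(n^2)$ operations. For the entrywise $\ell_1$ norm the step is soft thresholding, and for the Frobenius norm it is radial shrinkage. The squared Frobenius norm is first continued linearly in the radius beyond $\tau+\|S_i\|_F$, which leaves (3) unchanged, and its step is again radial. For all three, with $\omega\le5/2$, the entire computation costs $\tilde O(mn^2(1+m\Gamma/\epsilon))$.

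The next result covers losses given by a first-order oracle.

**Proposition 4.1.**

*(a) If $L_i$ is a sum of convex functions of single entries, each proximal step required by DMKL can be computed from $O(\log(nT))$ sub-gradients of $L_i$.*

*(b) For an arbitrary $L_i$, it can be computed from $O(1+T\tau^2G^2/\Gamma^2)$ values and sub-gradients.*

*In both cases the additional work is $O(n^2)$ per sub-gradient.*

*Proof.* Let $\psi$ be the term of $\varphi$ containing $L_i$. It is $g_1$-Lipschitz, with $g_1=\tau G/\Gamma\le1$. We need (4) with tolerance $\delta/m$, and $\lambda_t/(\delta/m)\le40T$.

(a) In orthonormal entry coordinates the problem separates. Bisect the intervals $[y-\lambda,y+\lambda]$ for all coordinates simultaneously. In each coordinate, keep endpoints $q^\pm$ with sub-gradients $v^\pm$ such that

$$q^-+\lambda v^-\le y\le q^++\lambda v^+.$$

Some convex combination $(q,v)$ of the two pairs satisfies $q+\lambda v=y$. Both $v^-$ and $v^+$ are $2(q^+-q^-)$-sub-gradients at $q$, and hence so is $v$. After $O(\log(nT))$ bisections these errors sum to at most $\delta/m$.

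(b) Following [3, 15], apply the conditional gradient method to $\beta-\langle v,y\rangle+\frac\lambda2\|v\|_F^2$ on the set $\{(v,\beta):\beta\ge\psi^*(v)\}$. At $(v,\beta)$, put $q=y-\lambda v$. The linear subproblem is solved by $v^+\in\partial\psi(q)$ and $\beta^+=\langle v^+,q\rangle-\psi(q)$. Its gap is $\beta+\psi(q)-\langle v,q\rangle$, which bounds both the suboptimality and the error in (4).

Let $h_k$ and $\mathrm{gap}_k$ be the suboptimality and the gap at step $k$. With step sizes $\gamma_k=2/(k+2)$,

$$h_{k+1}\le h_k-\gamma_k\,\mathrm{gap}_k+2\lambda g_1^2\gamma_k^2.$$

Induction gives $h_k\le8\lambda g_1^2/(k+2)$ for $k\ge1$. Summing the displayed inequality over $N\le k\le2N$ then shows that one of these gaps is $O(\lambda g_1^2/N)$. So $N=O(1+g_1^2T)$ suffices. ∎

For entrywise losses, DMKL thus needs only $\tilde O(1+m\Gamma/\epsilon)$ sub-gradients of each loss, using the same access to the losses as EMKL.

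For arbitrary losses it needs $O(T+m^2\tau^2G^2\log n/\epsilon^2)$ sub-gradients, and the quadratic term no longer involves the MKL part of the objective. A term of order $\epsilon^{-2}$ cannot be avoided for black-box losses when $n$ is large. The off-diagonal part of the first column of $K\in\mathcal K$ ranges over a Euclidean ball of radius $\tau/2$, so for small $C$ the classical lower bound of [20] applies.

## 5 Conclusion

The kernel learning problem of [17] can be solved at rate $O(m\sqrt{\log n}/T)$, without an MKL solver, at an amortized cost per iteration that is nearly linear in the size of the similarity matrices. Taking $m=1$ and $C$ small gives the same result for any Lipschitz convex function with an easy proximal step on the psd matrices of fixed trace. The guarantees hold in expectation and in exact arithmetic. The hidden logarithmic factors are large, and we report no experiments. An analysis in finite precision, and whether fewer than order $1/\epsilon$ proximal steps suffice at this cost per step, are left open.
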